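# The Round Complexity of Lazy Inference in Hinge-Loss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models often have too many potentials to ground. Lazy MAP inference for hinge-loss Markov random fields (HL-MRFs) avoids full grounding by solving a partial model, adding the potentials that the solution violates, and repeating. In this paper, we ask how many rounds this procedure needs, and we answer the question up to constant factors. With $n$ variables, the worst-case number of rounds needed to shrink the optimality gap by a factor $\varepsilon$ is $\Theta(n\log(1/\varepsilon))$ for linear hinge losses and $\Theta(n+n\log(1/\varepsilon)/\log n)$ for squared hinge losses. Neither bound depends on the number of potentials, their weights, or their coefficients. The upper bounds come from applying Radon's theorem to the iterates. We then show that under a strongly convex prior the unmodified procedure converges at accelerated rates that do not depend on $n$, and that these rates are also tight. Finally, we bound the error caused by ignoring small violations, a problem posed by Bach et al. (2017).

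**Keywords:** hinge-loss Markov random fields, lazy grounding, constraint generation, Radon's theorem

## 1. Introduction

A short relational program can define an enormous graphical model. One transitivity rule over $N$ entities produces about $N^2$ variables and $N^3$ potentials, and most of those potentials are zero at a most probable state. Grounding them can be a major obstacle to inference (Augustine et al., 2019).

Bach et al. (2017, Section 5.3) describe a remedy for HL-MRFs called *lazy MAP inference*. Each round minimizes the energy of the potentials grounded so far, and then grounds every potential that the minimizer violates. The answer is exact once a round finds nothing to add. Every round costs a convex optimization and a search for violations, so the value of the method depends on how many rounds it takes.

To our knowledge, this number has not been analyzed. For hard constraints, a classical argument of Clarkson (1995) applies: the optimum is determined by at most $n$ constraints, and every round finds one of them. That argument does not extend usefully to weighted potentials, because all of them can be violated at the optimum and all of them can affect its location.

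In this paper, we show that the number of variables controls convergence nonetheless. The gap between the current lower bound and the MAP energy halves every $n+1$ rounds in every HL-MRF. With squared potentials, it shrinks by a factor of $n$ every $6n$ rounds. We construct models showing that both rates are optimal. Squaring the hinge, which Bach et al. introduced for modeling reasons, therefore saves a factor of order $\log n$ in the number of rounds needed for high accuracy.

Our next contribution concerns large models with strongly convex priors. Lazy inference has no step size and no momentum, yet it behaves like an accelerated method. With squared potentials, the number of rounds grows as the square root of a condition number, and a few high-degree variables can be left out of that condition number at an additive cost. With arbitrary potentials, the gap decays as the inverse cube of the number of rounds. These guarantees persist, up to an explicit error, when small violations are ignored.

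Section 2 defines the procedure and states the main theorem. Section 3 proves the convergence rates, and Section 4 extends them to activation thresholds. We discuss related work in Section 5. The lower bounds for the main theorem are in Appendix A.

## 2. Lazy MAP Inference

In this section, we fix notation, isolate the property of the procedure on which our analysis rests, and state the main result.

### 2.1 Definition

Consider an HL-MRF with free variables $y\in[0,1]^n$. We divide its energy into two parts. The *base* $R$ is the sum of the weighted potentials grounded at the outset, such as priors. We set $R=+\infty$ outside the feasible polytope, which we assume is nonempty. The remaining *lazy potentials* are
$$
\psi_j(y)=w_j\max\{\ell_j(y),0\}^{p_j},\qquad j=1,\dots,m,
$$
where $w_j>0$, $\ell_j$ is affine, and $p_j\in\{1,2\}$. The energy is $F=R+\sum_j\psi_j$. We write $F^\star$ for its minimum and $y^\star$ for a minimizer, i.e., a MAP state. Unmarked norms are Euclidean.

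**Definition 1.** **Lazy MAP inference** starts from $A_0=\emptyset$. In round $t=0,1,\dots$, it computes any minimizer $y^t$ of $F_t=R+\sum_{j\in A_t}\psi_j$, forms the **batch**
$$
B_t=\{j\notin A_t:\ell_j(y^t)>0\},
$$
and sets $A_{t+1}=A_t\cup B_t$. Its **lower bound** is $L_t=F_t(y^t)$, and its **gap** is $\delta_t=F^\star-L_t$.

If $B_t$ is empty, the procedure stops, and we regard all later iterates as equal to $y^t$. Since potentials are nonnegative, $L_0\le L_1\le\dots\le F^\star$.

The batches are disjoint. This gives the property that we use throughout:

> **(P)** For each lazy potential, there is at most one round in which it is violated but not yet grounded.

### 2.2 Round Complexity

We measure the worst case over all models of a given dimension.

**Definition 2.** For $p\in\{1,2\}$, the **round complexity** $T_p(n,\varepsilon)$ is the least $t$ such that $\delta_t\le\varepsilon\delta_0$ in every run on every HL-MRF with $n$ variables whose lazy potentials all have exponent $p$.

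The number of potentials is unrestricted, so it is not evident that this quantity is finite.

**Theorem 3.** *For $n\ge4$ and $0<\varepsilon\le1/2$,*
$$
T_1(n,\varepsilon)=\Theta\!\left(n\log\frac1\varepsilon\right),
\qquad
T_2(n,\varepsilon)=\Theta\!\left(n+\frac{n\log(1/\varepsilon)}{\log n}\right),
$$
*with absolute implied constants.*

The upper bounds follow from Theorems 4 and 6, which also produce states of nearly optimal energy. We complete the proof in Appendix A. Every subproblem in our lower bounds has a unique minimizer, so no tie-breaking rule can improve the rates.

## 3. Convergence Rates

An individual iterate can have very high energy, because it ignores its own batch. We therefore work with averages of iterates. Suppose two averages use disjoint sets of rounds. By (P), each potential is fully accounted for in at least one of them. If the two averages coincide, or nearly coincide, then every potential is under control at the same point.

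### 3.1 Arbitrary Potentials

Radon's theorem (Radon, 1921) states that for any $n+2$ points $y^q\in\mathbb R^n$, there are probability vectors $\alpha,\alpha'$ with disjoint supports such that $\sum_q\alpha_qy^q=\sum_q\alpha'_qy^q$. The common value is called a *Radon point*. It can be found by solving one linear system.

**Theorem 4.** *Let $t=s+n+1$, and let $z$ be a Radon point of $y^s,\dots,y^t$. Then*
$$
F(z)-L_t\le L_t-L_s. \tag{1}
$$
*Consequently, $\delta_t\le\delta_s/2$ and $F(z)-F^\star\le\delta_s$.*

**Proof.** For $j\notin A_s$ and $s\le q\le t$, let $c_{jq}=\psi_j(y^q)$ if $j\in A_q$, and let $c_{jq}=0$ otherwise. Then
$$
L_q=F_s(y^q)+\sum_{j\notin A_s}c_{jq}.
$$
Fix $j\notin A_s$. By (P), $\psi_j(y^q)=c_{jq}$ for all $q$ with at most one exception. One of $\alpha,\alpha'$ gives that exception no mass. Applying convexity with that vector, and using $c_{jq}\ge0$, gives
$$
\psi_j(z)\le\sum_q(\alpha_q+\alpha'_q)\,c_{jq}.
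$$
We also have $F_s(z)\le\sum_q\alpha_qF_s(y^q)$ and $L_s\le\sum_q\alpha'_qF_s(y^q)$. Adding all of these inequalities yields
$$
F(z)+L_s\le\sum_q(\alpha_q+\alpha'_q)L_q\le2L_t,
$$
which is (1). The remaining claims follow from $L_t\le F^\star\le F(z)$ and $L_t-L_s=\delta_s-\delta_t$. ∎

The right side of (1) is known to the algorithm, so it provides a stopping rule. The proof applies to any nonnegative convex potentials. If each subproblem is solved to a feasible point within additive error $\eta$, the same proof gives (1) with an extra term $2\eta$.

Convexity is essential. Take all $2^n$ clauses of length $n\ge2$, with unit weights. Each Boolean state violates exactly one clause, so the Boolean version of the procedure keeps its initial gap for $2^n$ rounds. In the corresponding HL-MRF, a solver that returns corners of the cube can also produce $2^n$ iterates of energy 1. By (1), however, a Radon point of the first $n+2$ iterates has energy 0.

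For logical rules, geometric convergence leads to an exact answer.

**Corollary 5.** *Suppose that all potentials are linear, that all potentials and hard constraints come from clauses with at most $K\ge2$ literals, and that all observations are Boolean. Suppose the weights are integers with sum $U$. Then, after $O(n^2\log K+n\log U)$ rounds, every Radon point of the last $n+2$ iterates is a MAP state.*

**Proof.** Each of $F_t$ and $F$ attains its minimum at the solution of $n$ independent linear equations. Each equation has an integer right side and at most $K$ nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, $L_t$ and $F^\star$ are rationals with denominators at most $K^{n/2}$. Hence $\delta_t=0$ or $\delta_t\ge K^{-n}$. Since $\delta_0\le U$, Theorem 4 gives the claim. ∎

### 3.2 Squared Potentials

When the lazy potentials are squared, it suffices for the two averages to be close. This flexibility gives a stronger result.

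Let $M$ be the $m\times n$ matrix with rows $\sqrt{w_j}\,\nabla\ell_j$, and let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be its singular values. The base is *$\lambda$-strongly convex* if $R(y)-\frac\lambda2\|y\|^2$ is convex. For example, this holds if each variable has a squared prior of weight $\lambda/2$. When it holds with $\lambda>0$, define
$$
\kappa_d=2\sigma_{d+1}^2/\lambda,\qquad 0\le d<n.
$$
For every base, strongly convex or not, define $\kappa_n=0$.

**Theorem 6.** *Suppose all lazy potentials are squared and $\kappa_d$ is defined. Let $k>d$ be an integer, $t=s+2k-1$, and $\theta=\sqrt{1+\kappa_d}/(k-d)$. Then some $z$ in the convex hull of $y^s,\dots,y^t$ satisfies*
$$
F(z)-L_t\le(2\theta+\theta^2)(L_t-L_s). \tag{2}
$$
*Consequently, $\delta_t\le2\theta\,\delta_s$.*

Taking $d=n$ and $k=3n$ gives $\delta_{s+6n}\le\delta_s/n$, with no assumption on the base. Taking $k=d+\lceil4\sqrt{1+\kappa_d}\,\rceil$ shows that
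$$
O\!\left(\min_d\left\{d+\sqrt{1+\kappa_d}\right\}\log\frac1\varepsilon\right) \tag{3}
$$
rounds suffice to reach $\delta_t\le\varepsilon\delta_0$. The procedure attains this bound without knowing $d$ or $\kappa_d$.

To interpret (3), suppose each lazy potential is a clause with at most $K$ literals. Suppose also that, apart from $d$ high-degree variables, each variable occurs in clauses of total weight at most $V$. By Cauchy–Schwarz, $\|Mx\|^2\le KV\|x\|^2$ whenever $x$ vanishes on those $d$ variables. Hence $\kappa_d\le2KV/\lambda$, however large the model is.

The proof uses a lemma that lets us match two averages exactly in $d$ directions and approximately in the rest.

**Lemma 7.** *Let $\mathcal V\subseteq\mathbb R^k$ be a subspace of dimension at least $k-d>0$, and let $E$ be a matrix with $k$ columns. Then some $\beta\in\mathcal V$ has $\|\beta\|_1=1$ and $\|E\beta\|\le\|E\|_F/(k-d)$.*

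**Proof.** Let $P$ be the orthogonal projection onto $\mathcal V$, and let $\xi$ be uniform on $\{-1,1\}^k$. Then
$$
\mathbb E\|EP\xi\|\le\|EP\|_F\le\|E\|_F,
\qquad
\mathbb E\|P\xi\|_1\ge\mathbb E\,\xi^\top P\xi\ge k-d.
$$
Thus $\|E\|_F\|P\xi\|_1-(k-d)\|EP\xi\|$ has nonnegative expectation. It vanishes when $P\xi=0$, so it is nonnegative for some $\xi$ with $P\xi\ne0$. Take $\beta=P\xi/\|P\xi\|_1$. ∎

**Proof of Theorem 6.** Moving the potentials in $A_s$ into the base preserves strong convexity and increases no singular value, so we may assume $s=0$. We absorb $\sqrt{w_j}$ into $\ell_j$ and write $\ell=(\ell_1,\dots,\ell_m)$. If $d=n$, we take $\lambda=0$. Let $\Delta=L_t-L_0$.

Define $u^q\in\mathbb R^m$ by $u^q_j=\max\{\ell_j(y^q),0\}$ for $j\in A_q$ and $u^q_j=0$ otherwise. Let $r^q=\ell(y^q)-u^q$. Then
$$
L_q=R(y^q)+\|u^q\|^2,\qquad\text{and}\qquad r^q_j\le0\ \text{ unless } j\in B_q. \tag{4}
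$$
The pair $(y^q,u^q)$ minimizes $R(y)+\|u\|^2$ over the convex set $\{(y,u):\ell_j(y)\le u_j\text{ for }j\in A_q\}$. This set contains $(y^{q+1},u^{q+1})$, so strong convexity gives
$$
L_{q+1}-L_q\ge\tfrac\lambda2\|y^{q+1}-y^q\|^2+\|u^{q+1}-u^q\|^2. \tag{5}
$$

Let $\Pi$ project onto the top $d$ right singular vectors of $M$, so that $\|M(I-\Pi)x\|^2\le\kappa_d\frac\lambda2\|x\|^2$. For $i=1,\dots,k$, put $x_i=y^{2i-1}-y^{2i-2}$, and write
$$
r^{2i-1}-r^{2i-2}=M\Pi x_i+e_i,
\qquad
e_i=M(I-\Pi)x_i-(u^{2i-1}-u^{2i-2}).
$$
By Cauchy–Schwarz and (5),
$$
\|e_i\|^2\le(1+\kappa_d)(L_{2i-1}-L_{2i-2}). \tag{6}
$$
Hence $\sum_i\|e_i\|^2\le(1+\kappa_d)\Delta$. Apply Lemma 7 to the columns $e_i$ and the subspace $\{\beta:\sum_i\beta_i\Pi x_i=0\}$. We obtain $\beta$ in this subspace with $\|\beta\|_1=1$ such that $e=\sum_i\beta_ie_i$ has norm at most $\theta\sqrt\Delta$.

Let $\alpha$ place mass $|\beta_i|$ on round $2i-1$ if $\beta_i>0$, and on round $2i-2$ otherwise. Let $\alpha'$ place that mass on the other round of the pair. These probability vectors have disjoint supports, and the averages $\bar r=\sum_q\alpha_qr^q$ and $\bar r'=\sum_q\alpha'_qr^q$ satisfy $\bar r-\bar r'=e$. By (4) and the disjointness of the batches, each $j$ has $\bar r_j\le0$ or $\bar r'_j\le0$. In either case, $\bar r_j\le|e_j|$.

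Now let $z=\sum_q\alpha_qy^q$ and $\bar u=\sum_q\alpha_qu^q$. Since $\ell(z)=\bar u+\bar r$ and $\bar u\ge0$,
$$
F(z)\le R(z)+(\|\bar u\|+\|e\|)^2.
$$
Convexity and (4) give $R(z)+\|\bar u\|^2\le L_t$. Since $R(z)\ge L_0$, we also have $\|\bar u\|^2\le\Delta$. This proves (2).

Finally, (2) implies $\delta_t\le(2\theta+\theta^2)(\delta_s-\delta_t)$. Therefore $\delta_t\le(1-(1+\theta)^{-2})\delta_s\le2\theta\delta_s$. ∎

### 3.3 Strongly Convex Priors

A strongly convex base also helps when the lazy potentials are linear or mixed. Let $h_j\in\mathbb R^n$ have entries $h_{ji}=\sup|\partial_i\psi_j|$, with the supremum taken over the cube. Define the *total slope* $G$ and the *slope per variable* $W$ by
$$
G=\sum_j\|h_j\|,\qquad W=\Big\|\sum_jh_j\Big\|_\infty .
$$

**Theorem 8.** *If the base is $\lambda$-strongly convex with $\lambda>0$, then for all $t\ge1$,*
$$
\delta_t\le\min\left\{\frac{32\,G^2}{\lambda t^3},\ \frac{64\,nW^2}{\lambda t^2}\right\}. \tag{7}
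$$
*In particular, the root mean square error $\|y^t-y^\star\|/\sqrt n$ is at most $12W/(\lambda t)$.*

**Proof.** The function $g_q=\sum_{j\in B_q}\psi_j$ is Lipschitz on the cube with constant $G_q=\|\sum_{j\in B_q}h_j\|$. Let $\Gamma=G_0+\dots+G_t$. The batches are disjoint, so $\Gamma\le G$ and $\Gamma^2\le(t+1)\sum_qG_q^2\le2t\,nW^2$. For (7), it therefore suffices to show that $\delta_t\le32\Gamma^2/(\lambda t^3)$. We may assume $\delta_t>0$.

For $q\ge1$, let $D_q=\|y^q-y^{q-1}\|$. Because $g_q(y^{q-1})=0$ and $F_{q-1}$ is strongly convex,
$$
\delta_q\le F(y^q)-L_q=g_q(y^q)\le G_qD_q,
\qquad
\tfrac\lambda2D_q^2\le\delta_{q-1}-\delta_q. \tag{8}
$$
Adding the strong convexity inequalities for $F_0$ at $y^0$ and $F_1$ at $y^1$ gives $\lambda D_1^2\le g_0(y^0)-g_0(y^1)\le G_0D_1$. Hence $\delta_1\le G_0G_1/\lambda\le\Gamma^2/(4\lambda)$.

Call a round $q\in\{2,\dots,t\}$ *slow* if $\delta_q>\delta_{q-1}/2$. In a slow round, (8) gives
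$$
\frac1{\delta_q}-\frac1{\delta_{q-1}}\ge\frac{\lambda\,\delta_q}{2G_q^2\,\delta_{q-1}}\ge\frac\lambda{4G_q^2}.
$$
Suppose there are $b\ge t/2$ slow rounds. By Jensen's inequality, the sum of $G_q^{-2}$ over them is at least $b^3/\Gamma^2$, so $1/\delta_t\ge\lambda t^3/(32\Gamma^2)$.

Otherwise, at least $(t-1)/2$ of the rounds halve the gap. Then $\delta_t\le2^{-(t-1)/2}\Gamma^2/(4\lambda)$, which suffices because $t^32^{-(t-1)/2}\le128$.

The last claim follows from $\frac\lambda2\|y^\star-y^t\|^2\le F_t(y^\star)-L_t\le\delta_t$. ∎

### 3.4 Implication Chains

Simple logical rules already attain the rates for strongly convex priors. Consider the base $\frac\lambda2\|y\|^2$ on the cube and the lazy rules $y_{j-1}\Rightarrow y_j$ for $j=1,\dots,n$. Each rule has weight $w$, and $y_0=1$ is observed. This model adapts the standard hard instance for first-order methods (Nesterov, 2004).

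**Proposition 9.** *For every $t\ge1$, there is a chain with linear potentials on which $\delta_t$ is at least both $G^2/(64\lambda t^3)$ and $nW^2/(64\lambda t^2)$. For every $\kappa>0$, chains with squared potentials and $\kappa_0\le\kappa$ can require $\frac14\sqrt\kappa\,\ln(1/\varepsilon)$ rounds to reach $\delta_t\le\varepsilon\delta_0$.*

**Proof.** For linear potentials, let $n=2t$ and $w=\lambda n$. With the first $q$ rules grounded, the minimizer has $q$ ones followed by zeros. The multipliers $\lambda(q-j+1)\le w$ for $j\le q$ certify this. Only rule $q+1$ is then added, so $\delta_t=\lambda t/2$. The claim follows from $G^2\le32\lambda^2t^4$ and $W\le4\lambda t$.

For squared potentials, let $\lambda=2$ and $w=\kappa/4$, so that $\kappa_0\le\kappa$. Define $\omega$ by $\sinh(\omega/2)=\kappa^{-1/2}$. With the first $t$ rules grounded, the stationarity equations are solved by
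$$
y_i=\frac{\cosh((t-i+\frac12)\omega)}{\cosh((t+\frac12)\omega)}\quad(i\le t),\qquad y_i=0\quad(i>t).
$$
This sequence is positive and decreasing up to $i=t$, so again only rule $t+1$ is added. Multiplying the $i$th equation by $y_i$ and summing gives $L_t=w(1-y_1)$ for $t\ge1$. Thus
$$
L_t=w\left(1-\cosh\omega+\sinh\omega\,\tanh((t+\tfrac12)\omega)\right),
$$
and this formula also holds for $t=0$. As $n\to\infty$,
$$
\frac{\delta_t}{\delta_0}\to\frac{e^\omega+1}{e^{(2t+1)\omega}+1}\ge e^{-2t\omega}\ge e^{-4t/\sqrt\kappa}.\qquad∎
$$

## 4. Activation Thresholds

Bach et al. (2017) suggest grounding a potential only when its violation exceeds a threshold, and they leave open how much error this causes. We now analyze this variant, in which
$$
B_t=\{j\notin A_t:\ell_j(y^t)>\tau\},\qquad\tau>0.
$$
A direct estimate charges for every potential that is left out. Ours charges only for potentials that support a MAP state.

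By optimality of $y^\star$, there are subgradients $\mu_j$ of $x\mapsto w_j\max\{x,0\}^{p_j}$ at $x=\ell_j(y^\star)$ such that $y^\star$ minimizes $R+\sum_j\mu_j\ell_j$. Let $\Lambda=\sum_j\mu_j$. A potential with $\ell_j(y^\star)<0$ contributes nothing to $\Lambda$.

**Proposition 10.** *With threshold $\tau$, the bounds on $\delta_t$ in Theorems 4, 6, and 8 hold with every gap $\delta_q$ replaced by $\max\{\delta_q-\tau\Lambda,0\}$. When the procedure stops, $\delta_t\le\tau\Lambda$. If the lazy potentials are squared and the base is strongly convex, then the total weight ever added is at most $(1+\kappa_0)\delta_0/\tau^2$.*

**Proof.** Define $\psi_j^\tau$ and $F^\tau$ by replacing each lazy $\ell_j$ with $\ell_j-\tau$. The subgradient inequalities give, for all $y$,
$$
F^\tau(y)\ge R(y)+\sum_j\Big[\psi_j(y^\star)+\mu_j\big(\ell_j(y)-\tau-\ell_j(y^\star)\big)\Big]\ge F^\star-\tau\Lambda. \tag{9}
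$$
Each earlier proof needs one change.

- In Theorem 4, $\psi^\tau_j(y^q)\le c_{jq}$ for all but at most one $q$. Hence (1) holds for $F^\tau(z)$.
- In Theorem 6, after the weights are absorbed, $r_j^q\le\sqrt{w_j}\,\tau$ unless $j\in B_q$. Hence $\bar r_j-\sqrt{w_j}\,\tau\le|e_j|$, and (2) holds for $F^\tau(z)$.
- In Theorem 8, $\sum_{j\in B_q}\psi_j^\tau$ is $G_q$-Lipschitz and vanishes at $y^{q-1}$. Hence $F^\tau(y^q)-L_q\le G_qD_q$.

By (9), the rest of each argument applies to $\delta_q-\tau\Lambda$. When the procedure stops, $F^\tau(y^t)\le L_t$, so (9) gives $\delta_t\le\tau\Lambda$.

For the last claim, every $j\in B_q$ has $r_j^q>\sqrt{w_j}\,\tau$ and $r_j^{q+1}\le0$. The derivation of (6) with $d=0$ gives
$$
\tau^2\sum_{j\in B_q}w_j\le\|r^{q+1}-r^q\|^2\le(1+\kappa_0)(L_{q+1}-L_q).
$$
Summing over $q$ finishes the proof. ∎

If the base is $\lambda$-strongly convex, the returned state therefore satisfies $\|y^t-y^\star\|^2\le2\tau\Lambda/\lambda$.

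## 5. Related Work

Lazy grounding is well established in statistical relational learning (Singla and Domingos, 2006; Mangal et al., 2016). The closest Boolean analog of Definition 1 is the cutting plane inference of Riedel (2008). Riedel bounds the error of a round by the weight of the newly violated clauses, and notes that the analysis gives no guarantee on the number of rounds. The example in Section 3.1 shows that Theorem 4 has no Boolean counterpart.

For hard constraints, the bound in terms of dimension is due to Clarkson (1995). Theorem 4 can be viewed as an extension to sums of losses, and Theorem 3 shows that finite termination in a dimension-bounded number of rounds is lost in that extension. The use of two disjoint averages comes from Radon's proof of Helly's theorem. Kamp et al. (2017) use Radon points for a different purpose, combining independently trained models. Lemma 7 is a random-sign argument in the style of Maurey's method and of the dimension-free theorems of Adiprasito et al. (2020).

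Cutting-plane methods that add one linear minorant per round behave differently. The method of Kelley (1960) can need a number of rounds exponential in the dimension (Nesterov, 2004). Its regularized form can converge as slowly as $1/(\lambda t)$ (Saha et al., 2009), compared with $1/(\lambda t^3)$ in Theorem 8. Lazy inference gains by keeping each potential whole, and it pays with larger subproblems.

Working-set methods are also closely related. Johnson and Guestrin (2018) guarantee progress on strongly convex piecewise problems, using a different selection rule based on a region constructed around the iterates. Active-set methods for $\ell_1$-regularized PageRank have been analyzed by Martínez-Rubio et al. (2023), Wei and Yang (2026), and Zhou (2026), and accelerated guarantees are known for that problem. Its objective is a quadratic defined by an M-matrix. Theorem 6 needs no sign structure and permits a nonsmooth base with hard constraints. Its treatment of large singular values parallels the behavior of conjugate gradients in the presence of outlying eigenvalues (Axelsson and Lindskog, 1986).

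## 6. Conclusion

We determined the worst-case round complexity of lazy MAP inference for both kinds of hinge-loss potential. We also gave tight rates under strongly convex priors and an error bound for activation thresholds. All of the upper bounds rest on the fact that each potential can be violated while ungrounded only once.

Two limitations suggest further work. First, the lower bounds in Theorem 3 use arithmetic potentials with widely varying coefficients, together with general hard constraints. We do not know whether short logical rules alone attain them. Second, a bound on rounds does not bound the size of a batch. Proposition 10 controls the amount of grounding in one setting, and a general account of the trade-off between rounds and memory remains open.

## Appendix A. Proof of Theorem 3

Here we construct models on which lazy inference is slow. We first reduce the task to designing a matrix of low rank, whose entry $X_{jq}$ will be the value of $\ell_j$ at the $q$th iterate. Rows are indexed by $j=0,\dots,m-1$ and columns by $q=0,\dots,m$. Call $X$ *sequential* if
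$$
X_{jq}\le0\ \ (q<j),\qquad X_{jj}>0,\qquad X_{jq}\ge0\ \ (q>j).
$$

**Lemma 11.** *Let $X$ be sequential with rank at most $n-1$. Let $p\in\{1,2\}$, let $w_j>0$, and let $L_0,\dots,L_m$ be numbers with $L_0=0$. Suppose that for all $s<t$,*
$$
\sum_{s\le j<t}w_jX_{jt}\;<\;L_t-L_s\;<\sum_{s\le j<t}w_jX_{js}\qquad\text{if }p=1, \tag{10}
$$
$$
S_{st}\;<\;L_t-L_s\;<\;2\sum_{s\le j<t}w_jX_{js}X_{jt}-S_{st}\qquad\text{if }p=2, \tag{11}
$$
*where*
$$
S_{st}=\sum_{j<s}w_j(X_{jt}-X_{js})^2+\sum_{s\le j<t}w_jX_{jt}^2 .
$$
*Then there is an HL-MRF with $n$ variables and $m$ lazy potentials of exponent $p$ on which lazy inference has a unique run. Its lower bounds are $L_0,\dots,L_m$, and $F^\star=L_m$.*

**Proof.** Factor $X_{jq}=a_j^\top b_q$ with $a_j,b_q\in\mathbb R^{n-1}$. Put
$$
c_q=L_q-\sum_{j<q}w_jX_{jq}^p,\qquad v^q=(b_q,c_q)\in\mathbb R^n.
$$
Let the feasible polytope be the convex hull of the points $v^q$. On it, let $R(y)=y_n$ and $\ell_j(y)=(a_j,0)^\top y$.

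Define affine functions
$$
f_t(y)=y_n+\sum_{j<t}w_j\ell_j(y)\quad(p=1),\qquad
f_t(y)=y_n+\sum_{j<t}w_j\big(2X_{jt}\ell_j(y)-X_{jt}^2\big)\quad(p=2).
$$
Suppose inductively that $A_t=\{0,\dots,t-1\}$. Since $X_{jt}\ge0$ for $j<t$, we have $f_t\le F_t$ and $f_t(v^t)=F_t(v^t)=L_t$.

For any $s<t$, expanding the definitions shows that $f_s(v^t)-L_s$ is the slack in the left inequality of (10) or (11). Likewise, $f_t(v^s)-L_t$ is the slack in the right inequality. Hence $f_t(v^q)>L_t$ for every $q\ne t$, and $v^t$ is the unique minimizer of $F_t$. Because $X$ is sequential, $B_t=\{t\}$ for $t<m$. This completes the induction.

Finally, $c_q=f_0(v^q)\ge0$. Translating and scaling the first $n-1$ coordinates, and scaling the last, places the polytope in $[0,1]^n$. The base then becomes a weighted linear hinge-loss potential. ∎

For linear potentials, we interleave many copies of a construction of rank two.

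**Lemma 12.** *Let $N=\lfloor(n-1)/2\rfloor\ge1$. Then $T_1(n,\varepsilon)\ge\frac N5\log_2(1/\varepsilon)$.*

**Proof.** Let $\varphi(d)=2\cdot2^{-d}-4^{-d}$. Then $\varphi(0)=1$, and for integers $d\ge1$,
$$
0<\varphi(d)\le\tfrac34,\qquad-4^d\le\varphi(-d)\le0.
$$
Let $X_{jq}=\varphi((q-j)/N)$ if $N$ divides $q-j$, and let $X_{jq}=0$ otherwise. This matrix is sequential. It has one block of rank at most two for each residue class, so its rank is at most $2N\le n-1$.

Let $\rho=32^{-1/N}$, $w_j=\rho^j$, and $L_t=\frac45(1-\rho^t)$. For $s<t$ and $D=\lfloor(t-s)/N\rfloor$,
$$
\sum_{s\le j<t}w_jX_{jt}\le\tfrac34\rho^t\sum_{d=1}^D32^d\le\tfrac{24}{31}(\rho^s-\rho^t)<L_t-L_s,
$$
and
$$
\sum_{s\le j<t}w_jX_{js}\ge\rho^s\Big(1-\sum_{d\ge1}8^{-d}\Big)=\tfrac67\rho^s>L_t-L_s.
$$
Thus (10) holds. In the model given by Lemma 11, $\delta_t/\delta_0=(\rho^t-\rho^m)/(1-\rho^m)$, which tends to $2^{-5t/N}$ as $m\to\infty$. ∎

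A squared potential has zero derivative where it is zero, so the next construction keeps every grounded potential violated by a nearly constant amount.

**Lemma 13.** *Let $N=n-3\ge1$. Then*
$$
T_2(n,\varepsilon)\ge\max\left\{(1-\varepsilon)N,\ \frac{N\log(1/\varepsilon)}{10\log(4N)}\right\}.
$$

**Proof.** Let $H=4N$, $\eta=H^{-7}$, $\zeta=H^{-9}$, and $\gamma=H^{-10}$. Write $j=kN+i$ and $q=lN+i'$ with $0\le i,i'<N$. We call $k$ and $l$ the *phases* of $j$ and $q$. With $d=l-k$, define
$$
X_{jq}=1+\eta^dC_{ii'}-\zeta^d,\qquad
C_{ii'}=\begin{cases}0&i'<i,\\H&i'=i,\\1&i'>i.\end{cases}
$$
The three terms have ranks at most $1$, $N$, and $1$, so $X$ has rank at most $n-1$. Its entries satisfy the following bounds.

- If $d=0$, then $X_{jq}=C_{ii'}$.
- If $d\ge1$, then $|X_{jq}-1|\le H\eta^d<10^{-3}$.
- If $d\le-1$, then $-\zeta^d\le X_{jq}\le0$, because $\zeta^d\ge H^2\eta^d\ge1+H\eta^d$.

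In particular, $X$ is sequential. Let $w_j=\gamma^k$ and $L_t=2\sum_{j<t}w_j$. To verify (11), fix $s<t$ and let $l$ be the phase of $s$.

We begin with the left inequality. For $j<s$, the difference $|X_{jt}-X_{js}|$ is at most $H\eta$ if $j$ has phase $l$. It is at most $2H\eta^d$ if $j$ has phase $l-d$ with $d\ge1$. The first sum in $S_{st}$ is therefore at most
$$
N\gamma^lH^2\Big(\eta^2+4\sum_{d\ge1}(\eta^2/\gamma)^d\Big)
=\gamma^l\Big(\frac{H^{-11}}4+\frac{H^{-1}}{1-H^{-4}}\Big)<\frac{w_s}2 .
$$
The second sum is at most $1.01\sum_{s\le j<t}w_j$. Hence $S_{st}<L_t-L_s$.

We turn to the right inequality. By the bound just proved,
$$
L_t-L_s+S_{st}<4\sum_{j\ge s}w_j\le\frac{4N\gamma^l}{1-\gamma}<5N\gamma^l.
$$
In the sum $\sum_{s\le j<t}w_jX_{js}X_{jt}$, the term $j=s$ is at least $0.999H\gamma^l$. The other terms of phase $l$ vanish. The terms of later phases total at least
$$
-1.001\,N\gamma^l\sum_{d\ge1}(\gamma/\zeta)^d\ge-0.34\,N\gamma^l.
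$$
Twice the sum therefore exceeds $7N\gamma^l$, which proves (11).

Apply Lemma 11 and let $m\to\infty$. For $t=lN+i$ with $0\le i<N$,
$$
\frac{\delta_t}{\delta_0}\to\gamma^l\Big(1-(1-\gamma)\frac iN\Big)\ge\max\Big\{1-\frac tN,\ \gamma^{t/N}\Big\},
$$
where the second bound uses the convexity of $x\mapsto\gamma^x$. The limit must be at most $\varepsilon$ when $t=T_2(n,\varepsilon)$, which gives the lemma. ∎

Combining these constructions with the results of Section 3 proves the main theorem.

**Theorem 3.** *For $n\ge4$ and $0<\varepsilon\le1/2$, we have $T_1(n,\varepsilon)=\Theta(n\log(1/\varepsilon))$ and $T_2(n,\varepsilon)=\Theta(n+n\log(1/\varepsilon)/\log n)$.*

**Proof.** Theorem 4 gives $T_1(n,\varepsilon)\le(n+1)\lceil\log_2(1/\varepsilon)\rceil$. Theorem 6 with $d=n$ and $k=3n$ gives $T_2(n,\varepsilon)\le6n\lceil\log(1/\varepsilon)/\log n\rceil$. Lemmas 12 and 13 give the matching lower bounds. ∎
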